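\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Coordinate Descent with Unknown Support:\\ Tight Complexity for Nonsmooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

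\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the dimension-free number of block gradients needed to minimize $f(x)+g(x)+h(Ax)$, for every way in which the distance to the solution can be spread over $n$ blocks. Suppose that the standard guarantee of accelerated coordinate descent is $nT$ block gradients, and that the solution differs from the initial point in $s$ unknown blocks. Then the complexity is $n\min\{s,T\}+\sqrt{ns}\,T$. No strong convexity, incoherence or nondegeneracy is assumed. A first method has the iteration cost of ordinary coordinate descent and needs $\Ot(ns+s\sqrt n\,T)$ block gradients. A second method attains the tight bound, at the price of many auxiliary function and proximal evaluations. The matching lower bound holds for randomized algorithms, even when these auxiliary evaluations are free.
\end{abstract}

\section{Introduction}
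We study how many coordinate steps it takes to solve
\begin{equation}\label{eq:prob}
F^\star=\min_x\Big\{F(x)=f(x)+\sum_{i=1}^n g_i(x_i)+h(Ax)\Big\},
\end{equation}
where all functions are convex, $f$ is smooth, and $g=\sum_i g_i$ and $h$ may be nonsmooth.

Alacaoglu, Tran-Dinh, Fercoq and Cevher \cite{smart} extended accelerated coordinate descent \cite{nesterov12,approx,alpha} to \eqref{eq:prob}. Their method, SMART-CD, has the rate $\mathcal O(n/k)$. Later primal-dual coordinate methods keep the factor $n$ when the blocks have equal norms; see the comparison in \cite{acw}. In the worst case this factor is necessary, as the finite-sum bounds of \cite{ws} suggest and Theorem~\ref{th:lower} confirms.

In applications such as sparse regression and support vector machines, however, most blocks need not move at all. SMART-CD accepts an arbitrary sampling distribution so that problem structure can be exploited. If only $s$ blocks have to move and we know which ones, then $n$ is replaced by $s$. But this distribution depends on the solution. We ask how much of its benefit can be obtained without knowing it.

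\paragraph{Our approach:}
We smooth $h$ as in \cite{nesterov05,smart} and learn the distribution while we optimize. The work is divided into stages. In most stages, either the objective makes the progress that we want, or one of the relevant blocks carries an unexpectedly large share of the step. A multiplicative update limits the second event to $\Ot(s)$ stages. To make this idea lossless, we keep a separate momentum sequence for every candidate support and let all of them share the same block gradients.

The counting argument descends from Clarkson's reweighting algorithm \cite{clarkson}. That algorithm needs every subproblem to have a small basis, whereas we only assume that one solution is sparse or nearly so. Our first weight update is the Soft-Bayes rule \cite{softbayes}. We place it inside an inexact proximal point loop, as in \cite{catalyst}, with the square-root sampling of \cite{nuacdm}. A logarithmic barrier was used to combine learners in \cite{corral}.

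Adaptive sampling \cite{acf,pcj} and working sets \cite{blitz} are well established. Guarantees that exploit sparsity typically rely on nondegeneracy \cite{nutini}, restricted strong convexity \cite{tang}, or sparsity of gradient residuals \cite{dorn}. The closest complexity result is that of Carmon, Jambulapati, Jin and Sidford \cite{ball}. They minimize the maximum of $n$ weakly smooth functions with $\Ot(n\varepsilon^{-2/3}+\sqrt n\,\varepsilon^{-1})$ queries and prove that this is optimal. Their problem is a dual counterpart of \eqref{eq:prob} with $x$ in the simplex. Ouyang \cite{ouyang} splits a vector into large and small entries to accelerate full-gradient methods for quadratics on the $\ell_1$ ball. In both results, the number of passes is at least a power of $1/\varepsilon$, however large $n$ is and however sparse the solution is.

\paragraph{Our contributions:}
Let $r_i=\norm{x_i^\star-x_i^0}$, and call $r$ the \emph{profile} of the solution. Let $r_{>s}$ be $r$ with its $s$ largest entries deleted. With the constants of Assumption~\ref{as:main}, put $\Gamma=\sqrt{L/\varepsilon}+aD/\varepsilon$. Uniform sampling reaches accuracy $\varepsilon$ with $\Ot(n+n\Gamma\norm r_2)$ block gradients. We prove that, for every profile, the complexity is
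\begin{equation}\label{eq:main}
n\,\min_{s\ge1}\big\{s+\Gamma\norm{r_{>s}}_2\big\}+\sqrt n\,\Gamma\norm r_1
\end{equation}
up to logarithmic factors, as soon as \eqref{eq:main} exceeds a constant times $n\log n$. In words, each epoch removes one more large block from the Euclidean distance, and the removed blocks are charged at the rate $\sqrt n$.

For a solution with $s$ nonzero blocks and $T=\Gamma\norm r_2\ge1$, the bounds are as follows, omitting logarithms.
\begin{center}
\begin{tabular}{ll}
\toprule
Setting & Block gradients\\
\midrule
Uniform sampling \cite{approx,smart} & $nT$\\
Support known in advance & $sT$\\
Unknown support, Algorithm~\ref{alg:ra} & $ns+s\sqrt n\,T$\\
Unknown support, Algorithm~\ref{alg:ag} & $n\min\{s,T\}+\sqrt{ns}\,T$\\
Unknown support, lower bound & $n\min\{s,T\}+\sqrt{ns}\,T$\\
\bottomrule
\end{tabular}
\end{center}
For example, take $s=\mathcal O(1)$ and $T=\sqrt n$. Uniform sampling gives $n^{3/2}$, a bound of the form in \cite{ball} gives $n^{4/3}$, and Algorithm~\ref{alg:ra} gives $n$. To our knowledge, this is the first block-gradient bound for \eqref{eq:prob} under sparsity alone whose term linear in $n$ depends only logarithmically on the accuracy.

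\paragraph{Paper organization:}
Section~\ref{sec:prelim} fixes the assumptions and the cost model. Section~\ref{sec:algs} gives the algorithms and their guarantees, and Section~\ref{sec:lower} gives the lower bound. All proofs are in the supplementary part.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation:}
We write $[n]=\{1,\dots,n\}$, $\nabla_i$ for the gradient in block $x_i$, and $A_i$ for the corresponding columns of $A$. Unmarked norms are Euclidean or spectral, and $(\cdot)_+$ is the entrywise positive part. For $r\in\R^n_+$ and an integer $s\ge1$, define
\begin{equation}\label{eq:Ns}
\Nc_s(r):=\frac{\norm r_1}{\sqrt n}+\norm{r_{>s}}_2,
\end{equation}
with $r_{>s}=0$ when $s\ge n$. Note that $\norm r_2/\sqrt n\le\Nc_s(r)\le2\norm r_2$.

\paragraph{Assumptions on the template:}
\begin{assumption}\label{as:main}
The functions $f$, $g_i$ and $h$ are closed, proper and convex, $x^0\in\dom g$, and \eqref{eq:prob} has a solution $x^\star$. For every $i$, $\nabla_if$ is $L$-Lipschitz in $x_i$ and $\norm{A_i}\le a$. In addition, either
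\begin{itemize}
\item[(i)] $h$ is $D$-Lipschitz, or
\item[(ii)] $h$ is the indicator of a point $c$, and the constraint $Ax=c$ has a Lagrange multiplier of norm at most $D$.
\end{itemize}
\end{assumption}

\paragraph{Smoothing:}
Following \cite{nesterov05}, let $h_\beta(z)=\max_y\{\ip{z,y}-h^*(y)-\frac\beta2\norm y^2\}$ and $\psi_\beta=f+h_\beta\circ A$. This function is convex, and $\nabla_i\psi_\beta$ is $(L+a^2/\beta)$-Lipschitz in $x_i$. In case (i), $h_\beta\le h\le h_\beta+\beta D^2/2$. In case (ii), $h_\beta(z)=\norm{z-c}^2/(2\beta)$.

\paragraph{Cost model:}
A \emph{block gradient} is the vector $\nabla_i\psi_\beta(x)$ for a chosen triple $(i,x,\beta)$. One iteration of SMART-CD computes one of these, and this is the operation that we count. An \emph{auxiliary query} returns a value or a proximal point of some $g_i$, or the restriction of $\psi_\beta$ to the convex hull of a finite list of points. A list with one point gives a function value. An algorithm has \emph{size} $Q$ if it submits at most $Q$ points in all its queries and its output, each of norm at most $Q$. The lower bound allows any finite $Q$.

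\paragraph{Normalization:}
We state the algorithms for
\begin{equation}\label{eq:normalized}
\min_x\ \Phi(x):=\psi(x)+\sum_{i=1}^ng_i(x_i),
\end{equation}
where $\psi$ is convex and differentiable, $\nabla_i\psi$ is $1$-Lipschitz in $x_i$, and $x^0=0\in\dom g$. Arbitrary block constants $L_i>0$ reduce to this case in the variables $\sqrt{L_i}(x_i-x_i^0)$. The inputs are integers $1\le s\le P$, a bound $\Delta_0\ge\Phi(0)-\inf\Phi$, an accuracy $\varepsilon\in(0,\Delta_0]$ and a failure probability $\zeta\in(0,1)$. Up to logarithms, $P$ is the number of epochs. We put
\[
\Lc:=\log_2\frac{2nP\Delta_0}{\varepsilon\zeta}.
\]
In statements about \eqref{eq:normalized}, $u\in\dom g$ is an arbitrary fixed point and $r_i=\norm{u_i}$. The algorithms know neither $u$ nor $r$.

\paragraph{Acceleration with a fixed distribution:}
We use one result of Qu and Richt\'arik \cite{alpha}. Apply their accelerated method ALPHA to a function $\Theta$ of the form \eqref{eq:normalized} with minimizer $v^\star$. Start it at $v^0\in\dom\Theta$, draw block $i$ with probability $q_i>0$, and let $\theta_0=\min_iq_i$. After $k\ge1$ iterations, each with one block gradient and one block proximal step,
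\begin{equation}\label{eq:alpha}
\E\,\Theta(v^k)-\Theta(v^\star)\le\frac{4}{((k-1)\theta_0+2)^2}\Big[(1-\theta_0)\big(\Theta(v^0)-\Theta(v^\star)\big)+\frac{\theta_0^2}2\sum_i\frac{\norm{v_i^0-v_i^\star}^2}{q_i^2}\Big].
\end{equation}

\section{Coordinate descent with unknown support}\label{sec:algs}
\subsection{The algorithm}
Algorithm~\ref{alg:ra} takes proximal steps from a point pulled slightly towards $x^0$. It keeps a moving average $\pi$ of each block's share of these steps. A block with a large share is regularized less and sampled more often.

\begin{algorithm}[ht]
\caption{Reweighted Anchored Coordinate Descent (RA-CD)}\label{alg:ra}
\begin{algorithmic}[1]
\Require $s,P,\Delta_0,\varepsilon,\zeta$.
\State Set $\tau:=\frac1{12s}$, $t:=\frac Ps$, $J:=\lceil24s\log_2\frac{2n\Delta_0}\varepsilon\rceil$ and $I:=\lceil\log_2\frac{4nJ\Delta_0}{\tau\varepsilon\zeta}\rceil$.
\State Set $x:=0$ and $\pi_i:=1/n$ for $i\in[n]$.
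\For{$J$ stages}
\State Set $y:=(1-\tau)x$, $p_i:=t^2(1+n\pi_i)$ and $\Theta(v):=\Phi(v)+\sum_i\frac{\norm{v_i-y_i}^2}{2p_i}$.
\State Starting from $y$, make $I$ consecutive runs of ALPHA on $\Theta$, each with $\lceil6nt\rceil+1$ iterations and $q_i\propto\sqrt{p_i}$. Call the result $v$.
\State Let $\sigma$ be the probability vector with $\sigma_i\propto\norm{v_i-y_i}^2/p_i$. If $v=y$, let $\sigma:=\pi$.
\State Update $\pi:=(1-\tau)\pi+\tau\sigma$. If $\Phi(v)\le\Phi(x)$, set $x:=v$.
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:ra}
Algorithm~\ref{alg:ra} uses $\mathcal O(nP\Lc^2)$ block gradients and block proximal steps, and $\mathcal O(s\Lc)$ values of $\Phi$. With probability at least $1-\zeta$, its output satisfies
\[
\Phi(x)-\Phi(u)\le\varepsilon+\frac{s\,\Nc_s(r)^2}{P^2}.
\]
\end{theorem}

The choice $s=1$ recovers the rate of uniform sampling. Running $s=1,2,4,\dots$ and keeping the best output removes the need to know $s$, at the cost of one more logarithm.

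\subsection{Efficient implementation}
The distribution is fixed during each run of ALPHA, and the quadratic term of $\Theta$ is separable. The usual implementation without full vector updates \cite{approx,alpha} therefore applies, for instance under the structure of \cite[Remark~3.2]{smart}. Full vectors are formed only between runs, that is, at most once in $6n$ iterations. The amortized iteration cost is that of accelerated coordinate descent.

\subsection{Attaining the optimal bound}
Algorithm~\ref{alg:ra} loses the factor $s$ in Theorem~\ref{th:ra} because it discards its momentum after each stage. The difficulty in keeping it is that a stage which neglects a relevant block can corrupt the momentum, and we cannot tell which stages these are. We let each candidate support decide for itself which stages to ignore.

A \emph{candidate} is a tuple $H\in\Hc:=[n]^{2s}$. If block $i$ occurs $m_i(H)$ times in $H$, set
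\[
\eta_{H,i}:=P\Big(1+\frac{n\,m_i(H)}s\Big),\qquad\norm v_H^2:=\sum_i\frac{\norm{v_i}^2}{\eta_{H,i}}.
\]
Thus $\eta_{H,i}\ge P$ and $\sum_i\eta_{H,i}=3nP$. Each candidate has a momentum point $z^H$, a trial point $e^H$ and a weight $W_H$. Let $w_H=W_H/\sum_{H'}W_{H'}$.

Let $x$ be the current point and $\theta>0$. For $\lambda\in(0,\infty)^{\Hc}$ with $\Lambda:=\sum_H\lambda_H\le1/P$, define
\begin{align}
y&:=(1-\Lambda)x+\sum_H\lambda_He^H,\label{eq:y}\\
\Psi(\lambda,e)&:=\psi(y)+(1-\Lambda)g(x)+\sum_H\lambda_H\Big[g(e^H)+\tfrac12\norm{e^H-z^H}_H^2\Big]+\theta\sum_Hw_H\ln\frac{w_H}{P\lambda_H}.\label{eq:Psi}
\end{align}
The barrier in the last term ensures that $\Psi(\cdot,e)$ has a minimizer. Linearizing $\psi$ at $y$ gives
\begin{equation}\label{eq:ell}
\begin{gathered}
\ell(v):=\psi(y)+\ip{\nabla\psi(y),v-y}+g(v),\qquad\ell_H(v):=\ell(v)+\tfrac12\norm{v-z^H}_H^2,\\
\hat e^H:=\arg\min_v\ell_H(v),\qquad\text{that is,}\qquad\hat e_i^H=\operatorname{prox}_{\eta_{H,i}g_i}\big(z_i^H-\eta_{H,i}\nabla_i\psi(y)\big).
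\end{gathered}
\end{equation}
The single block gradient $\nabla_i\psi(y)$ determines $\hat e_i^H$ for all candidates.

\begin{algorithm}[ht]
\caption{Aggregated Coordinate Descent (AG-CD)}\label{alg:ag}
\begin{algorithmic}[1]
\Require $s,P,\Delta_0,\varepsilon,\zeta$.
\State Set $x:=0$, $K:=\lceil\log_2\frac{\Delta_0}\varepsilon\rceil$, $J:=10P+\lceil4s\log_2n\rceil$ and $N:=\lceil24n(3+\ln\frac{32n^3P^2\Delta_0}\varepsilon)\rceil$.
\State For $\Delta=2^{-1}\Delta_0,\dots,2^{-K}\Delta_0$, call \textsc{Round}$(\Delta)$ $\lceil\log_2\frac{K+1}\zeta\rceil$ times. Then \Return $x$.
\Procedure{Round}{$\Delta$}
\State Set $\theta:=\Delta/(4P)$. Set $z^H:=0$ and $W_H:=1$ for all $H$.
\For{$J$ stages}
\State Set $e^H:=z^H$ for all $H$. Draw $k$ uniformly from $\{0,\dots,N-1\}$.
\For{$l=0,\dots,k$}
\State\label{st:search} Minimize $\Psi(\cdot,e)$ over $\lambda$, and form $y$ by \eqref{eq:y}.
\State\label{st:test} If $\Phi(y)\le\Phi(x)-\theta$, set $x:=y$ and go to the next stage.
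\If{$l<k$}
\State Draw $i$ with probability proportional to $p_i:=1+\sum_H\lambda_H\eta_{H,i}$.
\State\label{st:block} Compute $\nabla_i\psi(y)$ and set $e_i^H:=e_i^H+(\hat e_i^H-e_i^H)/p_i$ for all $H$.
\EndIf
\EndFor
\State\label{st:check} Compute $\nabla\psi(y)$. Call $H$ \emph{certified} if $\ell_H(\hat e^H)\ge\Phi(x)-\Delta/2$.
\State Set $z^H:=\hat e^H$ for each certified $H$, and $W_H:=2W_H$ for each other $H$.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:ag}
Algorithm~\ref{alg:ag} uses $\mathcal O(nP\Lc^4)$ block gradients. With probability at least $1-\zeta$, its output satisfies
\[
\Phi(x)-\Phi(u)\le\max\Big\{\varepsilon,\ \frac{2\,\Nc_s(r)^2}{P^2}\Big\}.
\]
\end{theorem}

Each iteration of Algorithm~\ref{alg:ag} makes $n^{2s}$ proximal queries and solves a convex problem in $n^{2s}$ variables. The algorithm serves to settle the block-gradient complexity and is not meant for practical use.

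\subsection{Case 1: Lipschitz continuous $h$}
We return to \eqref{eq:prob}, with $r_i=\norm{x_i^\star-x_i^0}$. Take $\beta=\varepsilon/D^2$ and any $\Delta_0\ge\psi_\beta(x^0)+g(x^0)-F^\star+2\varepsilon$. Apply either algorithm to the normalized form of $\psi_\beta+g$, with
\begin{equation}\label{eq:budget}
P=\big\lceil s+\sqrt s\,\Gamma\Nc_s(r)\big\rceil\ \text{ for Algorithm~\ref{alg:ra}},\qquad
P=\big\lceil s+\Gamma\Nc_s(r)\big\rceil\ \text{ for Algorithm~\ref{alg:ag}},
\end{equation}
or with any larger $P$.

\begin{corollary}\label{co:lip}
Under Assumption~\ref{as:main}(i), the output after $\Ot(nP)$ block gradients satisfies $F(x)-F^\star\le4\varepsilon$ with probability at least $1-\zeta$.
\end{corollary}

For Algorithm~\ref{alg:ag}, minimizing over $s$ gives \eqref{eq:main}.

\subsection{Case 2: Linear constraints}
\begin{corollary}\label{co:con}
Under Assumption~\ref{as:main}(ii), the same parameters and cost give, with probability at least $1-\zeta$,
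\[
|f(x)+g(x)-F^\star|\le4\varepsilon,\qquad\norm{Ax-c}\le4\varepsilon/D.
\]
\end{corollary}

\subsection{The special case $g=0$}\label{sec:g0}
When $g=0$, the candidates can be replaced by a subspace search in the spirit of \cite{drori}. Keep a subspace $V_i$ in each block, initially $\{0\}$, and let $x$ always minimize $\psi$ over $V_1\times\dots\times V_n$. We assume that these minima are attained. A round resets $\pi$ to the uniform distribution and runs $J=\lceil12P\log_2(2n)\rceil$ stages of the following form.
\begin{itemize}
\item[(a)] Put $p_i=1+n\pi_i$. Repeat $n$ times: draw $i$ with probability $p_i/(2n)$, add $\nabla_i\psi(x)$ to $V_i$, and update $x$.
\item[(b)] Choose one of the $n$ query points uniformly and compute the full gradient $\gamma$ there. Add $\gamma_i$ to $V_i$ for every $i$, and update $x$.
\item[(c)] Update $\pi$ as in Algorithm~\ref{alg:ra}, with $\sigma_i\propto p_i\norm{\gamma_i}^2$ (and $\sigma=\pi$ if $\gamma=0$).
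\end{itemize}

\begin{proposition}\label{pr:g0}
After $\mathcal O(\Lc)$ rounds, hence $\mathcal O(nP\Lc^2)$ block gradients, with probability at least $1-\zeta$,
\[
\psi(x)-\inf\psi\le\max\Big\{\varepsilon,\ 4\big(\psi(u)-\inf\psi\big)+\frac{16\,\Nc_s(r)^2}{P^2}\Big\}.
\]
\end{proposition}

Each search is now a convex problem with at most one variable per block gradient computed so far.

\section{Lower bound}\label{sec:lower}
\begin{theorem}\label{th:lower}
Fix $L,a,D$, a nonzero $r\in\R_+^n$, and integers $P,Q\ge1$. There are a block dimension $d$ and a distribution over problems satisfying Assumption~\ref{as:main}(i) with the following properties. Every problem has a solution whose profile is entrywise at most a permutation of $r$. Every randomized algorithm of size $Q$ that uses at most $nP$ block gradients returns, with probability at least $1/2$, a point $x$ with
\[
F(x)-F^\star\ge\frac{L\omega^2}8+\frac{aD\omega}2,\qquad\omega:=\frac{\Nc_{256P}(r)}{1536\,(1+\ln n)\,P}.
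\]
\end{theorem}

On these problems, $F(x^0)-F^\star\le L\norm r^2+aD\norm r$, so the initial gap affects our upper bounds only through logarithms of $\Gamma\norm r$. The size of Algorithms~\ref{alg:ra} and~\ref{alg:ag} on them is independent of $d$. Indeed, each of their boundedly many operations is a linear combination with bounded coefficients, a block gradient of norm $\mathcal O(1+\norm x)$, or a projection onto a convex set containing $0$. The upper and lower bounds therefore hold in the same model.

\begin{corollary}\label{co:tight}
Let $P^\star=\min_{s\ge1}\{s+\Gamma\Nc_s(r)\}$, so that $nP^\star$ equals \eqref{eq:main}. Consider the problems under Assumption~\ref{as:main}(i), in all dimensions, that have a solution with profile at most a permutation of $r$. Then $\Ot(nP^\star)$ block gradients suffice to reach accuracy $\varepsilon$ with probability $2/3$. If $nP$ block gradients suffice for an algorithm of dimension-independent size, where $P$ is a positive integer, then $P\ge P^\star/(8000(1+\ln n))$.
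\end{corollary}

If $r$ has $s$ nonzero entries and $T=\Gamma\norm r\ge1$, then $P^\star=\mathcal O(\min\{s,T\}+\sqrt{s/n}\,T)$. This order is attained when the nonzero entries are equal, which gives the table in the introduction. For large $T$, the complexity $\sqrt{ns}\,T$ is the geometric mean of the costs $nT$ and $sT$. In particular, no algorithm can match the best distribution in hindsight. For $T\le\sqrt n$, Algorithm~\ref{alg:ra}, run with parameter $s$ or $1$, is already optimal up to logarithms.

\section{Conclusions}
The bound \eqref{eq:main} describes what learning the sampling distribution can achieve for the template of \cite{smart}. For $s$-sparse solutions, the rate $n/k$ becomes $\sqrt{ns}/k$ after $\Ot(s)$ epochs, and neither the rate nor the waiting time can be improved beyond logarithms. Since $\norm{r_{>s}}_2\le\norm r_1/\sqrt s$, \eqref{eq:main} also yields a bound of the form found in \cite{ball}. The term $n\varepsilon^{-2/3}$ in that form comes from profiles whose support grows as $\varepsilon$ decreases.

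Our results are theoretical, and they have two limitations. First, the method with cheap iterations can be a factor $\sqrt s$ from optimal, and we do not know whether this factor can be removed at the same iteration cost. Second, the lower bound uses blocks of large dimension and a nonzero $g$, and it gives access to $h\circ A$ only through $\psi_\beta$. It does not cover scalar blocks, or methods that read entries of $A$, such as \cite{chw}.

\begin{thebibliography}{99}\small
\bibitem{smart} A. Alacaoglu, Q. Tran-Dinh, O. Fercoq, and V. Cevher, ``Smooth primal-dual coordinate descent algorithms for nonsmooth convex optimization,'' in \emph{NIPS}, 2017.
\bibitem{nesterov12} Y. Nesterov, ``Efficiency of coordinate descent methods on huge-scale optimization problems,'' \emph{SIAM J. Optim.}, vol.~22, 2012.
\bibitem{approx} O. Fercoq and P. Richt\'arik, ``Accelerated, parallel, and proximal coordinate descent,'' \emph{SIAM J. Optim.}, vol.~25, 2015.
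\bibitem{alpha} Z. Qu and P. Richt\'arik, ``Coordinate descent with arbitrary sampling I: Algorithms and complexity,'' \emph{Optim. Methods Softw.}, vol.~31, 2016.
\bibitem{acw} A. Alacaoglu, V. Cevher, and S. J. Wright, ``On the complexity of a practical primal-dual coordinate method,'' arXiv:2201.07684, 2022.
\bibitem{ws} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NIPS}, 2016.
\bibitem{nesterov05} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol.~103, 2005.
\bibitem{clarkson} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol.~42, 1995.
\bibitem{softbayes} L. Orseau, T. Lattimore, and S. Legg, ``Soft-Bayes: Prod for mixtures of experts with log-loss,'' in \emph{ALT}, 2017.
\bibitem{catalyst} H. Lin, J. Mairal, and Z. Harchaoui, ``A universal catalyst for first-order optimization,'' in \emph{NIPS}, 2015.
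\bibitem{nuacdm} Z. Allen-Zhu, Z. Qu, P. Richt\'arik, and Y. Yuan, ``Even faster accelerated coordinate descent using non-uniform sampling,'' in \emph{ICML}, 2016.
\bibitem{corral} A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, ``Corralling a band of bandit algorithms,'' in \emph{COLT}, 2017.
\bibitem{acf} T. Glasmachers and \"U. Dogan, ``Accelerated coordinate descent with adaptive coordinate frequencies,'' in \emph{ACML}, 2013.
\bibitem{pcj} D. Perekrestenko, V. Cevher, and M. Jaggi, ``Faster coordinate descent via adaptive importance sampling,'' in \emph{AISTATS}, 2017.
\bibitem{blitz} T. B. Johnson and C. Guestrin, ``A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems,'' arXiv:1807.08046, 2018.
\bibitem{nutini} J. Nutini, I. Laradji, and M. Schmidt, ``Let's make block coordinate descent converge faster,'' arXiv:1712.08859, 2017.
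\bibitem{tang} J. Tang, F. Bach, M. Golbabaee, and M. Davies, ``Structure-adaptive, variance-reduced, and accelerated stochastic optimization,'' arXiv:1712.03156, 2017.
\bibitem{dorn} Y. Dorn, ``The query complexity of unknown sparse gradient residuals,'' arXiv:2611.16638, 2026.
\bibitem{ball} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, ``Thinking inside the ball: Near-optimal minimization of the maximal loss,'' in \emph{COLT}, 2021.
\bibitem{ouyang} Y. Ouyang, ``An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball,'' arXiv:2609.10314, 2026.
\bibitem{drori} Y. Drori and A. B. Taylor, ``Efficient first-order methods for convex minimization: A constructive approach,'' \emph{Math. Program.}, vol.~184, 2020.
\bibitem{chw} K. L. Clarkson, E. Hazan, and D. P. Woodruff, ``Sublinear optimization for machine learning,'' \emph{J. ACM}, vol.~59, 2012.
\end{thebibliography}

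\newpage
\appendix
\begin{center}\textbf{\large Supplementary document}\end{center}

\section{Key lemmas}
Here and in the proofs about \eqref{eq:normalized}, we write $\Nc=\Nc_s(r)$, and $S$ indexes the $\min\{s,n\}$ largest entries of $r$. We often use $\norm u^2\le n\Nc^2$.

\begin{lemma}\label{le:breg}
Let $B(v,y)=\psi(v)-\psi(y)-\ip{\nabla\psi(y),v-y}$. Then $B(v,y)\le2B(u,y)+n\norm{v-u}^2$.
\end{lemma}
\begin{proof}
The point $v$ is the average of the $n$ points obtained from $y$ by adding $n(v_i-y_i)$ to one block. Convexity and block smoothness give $B(v,y)\le\frac n2\norm{v-y}^2$ for all $v,y$. For convex $\psi$, this implies $\norm{\nabla\psi(u)-\nabla\psi(y)}^2\le2nB(u,y)$. Now apply Young's inequality to the last term of
\[
B(v,y)=B(v,u)+B(u,y)+\ip{\nabla\psi(u)-\nabla\psi(y),v-u}.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:weights}
Let $\tau=1/(12s)$ and $\tau J\ge\log_2n$. Let $\sigma^0,\dots,\sigma^{J-1}$ be arbitrary probability vectors, let $\pi^0$ be uniform, and let $\pi^{j+1}=(1-\tau)\pi^j+\tau\sigma^j$. There is a set $\Jc$ of at least $3J/4$ indices such that
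\[
\sum_{j\in\Jc}\sigma_i^j/\pi_i^j\le3J\qquad\text{for every }i\in S.
\]
\end{lemma}
\begin{proof}
Put $\rho_i^j=\sigma_i^j/\pi_i^j$. Then $\pi_i^{j+1}\ge\pi_i^j(1-\tau)(1+\tau\rho_i^j)$. We have $\pi_i^J\le1$, $-\log_2(1-\tau)\le2\tau$, and $\log_2(1+z)\ge\min\{z,1\}$ for $z\ge0$. Hence
\[
\sum_j\min\{\tau\rho_i^j,1\}\le\log_2n+2\tau J\le3\tau J.
\]
So at most $3s\tau J=J/4$ indices $j$ have $\tau\rho_i^j>1$ for some $i\in S$. Let $\Jc$ consist of the others, and divide the display by $\tau$.
\end{proof}

The next two lemmas concern Algorithm~\ref{alg:ag} just after Step~\ref{st:search}. Define
\[
G:=\sum_H\lambda_H\big[\ell_H(e^H)-\ell_H(\hat e^H)\big]=\sum_iG_i,
\]
where $G_i\ge0$ is the contribution of block $i$ to these separable functions.

\begin{lemma}\label{le:block}
We have $\sum_ip_i\le4n$. Step~\ref{st:block} with block $i$ decreases $\Psi$ by at least $G_i/p_i$.
\end{lemma}
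\begin{proof}
First, $\sum_ip_i=n+3nP\Lambda\le4n$. Put $\alpha=1/p_i$, $d^H=\hat e_i^H-e_i^H$ and $E=\sum_H\lambda_H\norm{d^H}^2/\eta_{H,i}$. The step moves $y_i$ by $\alpha\sum_H\lambda_Hd^H$. By Cauchy--Schwarz, this vector has squared norm at most $\alpha^2(p_i-1)E$. Block smoothness of $\psi$ and $\eta_{H,i}^{-1}$-strong convexity of $\ell_H$ in block $i$ bound the change in $\Psi$ by
\[
-\alpha G_i-\tfrac12\alpha(1-\alpha)E+\tfrac12\alpha^2(p_i-1)E=-\alpha G_i.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:dich}
We have $\Psi\ge\Phi(y)$. If $\Phi(y)>\Phi(x)-\theta$, the candidates with $\ell_H(\hat e^H)<\Phi(x)-\Delta/2$ have total $w$-mass at most $G/\theta$.
\end{lemma}
\begin{proof}
By Jensen's inequality, the barrier in \eqref{eq:Psi} is at least $-\theta\ln(P\Lambda)\ge0$. Convexity of $g$ then gives $\Psi\ge\Phi(y)$.

Optimality of $\lambda$ gives a multiplier $\nu\ge0$ with $\nu\Lambda=\nu/P$ such that, for $\kappa:=\ell(x)-\nu$,
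\begin{equation}\label{eq:kkt}
\lambda_H\big[\ell_H(e^H)-\kappa\big]=\theta w_H\qquad\text{for all }H.
\end{equation}
Since $\ell$ is convex, $\ell\le\Phi$ and $\ell(y)=\Phi(y)$, we get
\begin{align*}
\Phi(y)&\le(1-\Lambda)\ell(x)+\sum_H\lambda_H\ell_H(e^H)=\ell(x)-\frac\nu P+\theta\\
&=\Big(1-\frac1P\Big)\ell(x)+\frac\kappa P+\theta\le\Phi(x)-\frac{\Phi(x)-\kappa}P+\theta.
\end{align*}
If $\Phi(y)>\Phi(x)-\theta$, it follows that $\kappa>\Phi(x)-2P\theta=\Phi(x)-\Delta/2$. Each candidate in the statement then has $\ell_H(\hat e^H)<\kappa$. By \eqref{eq:kkt}, it contributes at least $\theta w_H$ to $G$.
\end{proof}

\section{Convergence analysis}
\subsection{The proof of Theorem~\ref{th:ra}}
In a given stage, write $\ip{v,v'}_p=\sum_i\ip{v_i,v_i'}/p_i$, with norm $\norm\cdot_p$. The function $\Theta$ is $1$-strongly convex in this norm. Let $v^\star$ be its minimizer.

\emph{The inner solver.} Put $\Sigma=\sum_i\sqrt{p_i}\le\sqrt2\,nt$. Since $p_i\ge1$, we have $\theta_0\ge1/\Sigma$. Moreover,
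\[
\sum_i\norm{v_i^0-v_i^\star}^2/q_i^2=\Sigma^2\norm{v^0-v^\star}_p^2\le2\Sigma^2\big(\Theta(v^0)-\Theta(v^\star)\big).
\]
By \eqref{eq:alpha}, each run multiplies the expected gap by at most $8\Sigma^2/(6nt)^2\le1/2$. The initial gap is at most $\Delta_0$, because $\Theta(y)=\Phi(y)\le\Phi(0)$ and $\Theta\ge\inf\Phi$. By Markov's inequality and a union bound, with probability at least $1-\zeta$ every stage has
\[
\Theta(v)-\Theta(v^\star)\le\xi:=\frac{\tau\varepsilon}{4n},\qquad\text{and hence}\qquad\norm{v-v^\star}_p\le\sqrt{2\xi}.
\]
We work on this event.

\emph{One stage.} Strong convexity gives $\Theta(y+\tau u)\ge\Theta(v)-\xi+\frac12\norm{y+\tau u-v^\star}_p^2$. After expanding the square and dropping a nonnegative term,
\[
\Phi(v)\le\Phi(y+\tau u)+\tau\ip{u,v-y}_p-\tfrac12\norm{v-y}_p^2+\tau\norm u_p\sqrt{2\xi}+\xi.
\]
Put $M=\sum_ir_i\sqrt{\sigma_i/p_i}$. The definition of $\sigma$ gives $\ip{u,v-y}_p\le M\norm{v-y}_p$. Since $\norm u_p^2\le n\Nc^2/t^2$, we also have $\tau\norm u_p\sqrt{2\xi}\le\tau^2\Nc^2/(2t^2)+n\xi$. As $y+\tau u=(1-\tau)x+\tau u$, convexity yields
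\begin{equation}\label{eq:stage}
\Phi(v)\le(1-\tau)\Phi(x)+\tau\Phi(u)+\frac{\tau^2}2\Big(M^2+\frac{\Nc^2}{t^2}\Big)+\frac{\tau\varepsilon}2.
\end{equation}

\emph{Half of the stages are good.} By Lemma~\ref{le:weights}, the numbers $\sum_{i\in S}r_i\sigma_i/\pi_i$ add up to at most $3J\norm r_1$ over at least $3J/4$ stages. So at least $J/2$ stages have $\sum_{i\in S}r_i\sigma_i/\pi_i\le12\norm r_1$. In such a stage, use $p_i\ge t^2n\pi_i$ on $S$, $p_i\ge t^2$ outside $S$, and Cauchy--Schwarz:
\[
tM\le\frac1{\sqrt n}\sum_{i\in S}r_i\sqrt{\frac{\sigma_i}{\pi_i}}+\sum_{i\notin S}r_i\sqrt{\sigma_i}\le\frac{\sqrt{12}\,\norm r_1}{\sqrt n}+\norm{r_{>s}}_2\le\sqrt{12}\,\Nc.
\]
Since $13\tau/(2t^2)\le s/P^2$, inequality \eqref{eq:stage} shows that
\[
\Big(\Phi(x)-\Phi(u)-\frac{s\Nc^2}{P^2}-\frac\varepsilon2\Big)_+
\]
shrinks by the factor $1-\tau$ in each of these stages. It never increases and is initially at most $\Delta_0$. Its final value is therefore at most $e^{-\tau J/2}\Delta_0\le\varepsilon/2$. The number of block gradients is $JI(\lceil6nt\rceil+1)=\mathcal O(nP\Lc^2)$.\qed

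\subsection{The proof of Theorem~\ref{th:ag}}
We prove the following claim.
\begin{quote}
If $\Delta\ge\Nc^2/P^2$ and a round starts with $\Phi(x)-\Phi(u)\le2\Delta$, then it ends with $\Phi(x)-\Phi(u)\le\Delta$ with probability at least $1/2$.
\end{quote}
Since $\Phi(x)$ never increases, the repetitions make the failure probability of each such value of $\Delta$ at most $\zeta/(K+1)$. The error bound follows by induction over these values. A stage uses at most $N+n$ block gradients, which gives the stated cost.

Call a stage \emph{active} if it starts with $\Phi(x)-\Phi(u)>\Delta$. The active stages form an initial segment of the round.

\emph{Certified updates approach $u$.} Let $H$ be certified in an active stage, with old point $z$ and new point $\hat e$. Strong convexity of $\ell_H$ gives
\begin{equation}\label{eq:fejer}
\Phi(u)-B(u,y)+\tfrac12\norm{u-z}_H^2=\ell_H(u)\ge\ell_H(\hat e)+\tfrac12\norm{u-\hat e}_H^2\ge\Phi(u)+\tfrac\Delta2+\tfrac12\norm{u-\hat e}_H^2.
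\end{equation}
Thus $\norm{u-z^H}_H^2$ decreases by at least $\Delta$. In particular, throughout the active stages,
\[
\norm{u-z^H}_H^2\le\norm u_H^2\le\norm u^2/P,\qquad\norm{u-z^H}^2\le3n\norm u^2.
\]

\emph{The initial value of $\Psi$ in a stage.} Inequality \eqref{eq:fejer} also gives $B(u,y)\le\frac12\norm{u-z}_H^2$. Using $\ell(\hat e)\le\ell_H(u)$ and Lemma~\ref{le:breg},
\[
\Phi(\hat e)=\ell(\hat e)+B(\hat e,y)\le\Phi(u)+\norm{u-z}_H^2+n\norm{\hat e-u}^2\le\Phi(u)+4n^2\norm u^2\le\Phi(u)+4n^3P^2\Delta.
\]
Also $\Phi(0)\le\Phi(x)+\Delta_0$. So at the start of an active stage, every candidate satisfies $\Phi(z^H)\le\Phi(x)+M$, where now $M:=4n^3P^2\Delta_0$. Try $\lambda_H=\theta w_H/M$ in the first execution of Step~\ref{st:search}. By convexity of $\psi$ and $\Delta\ge\varepsilon/2$, the resulting minimum $\Psi_0$ satisfies
\begin{equation}\label{eq:init}
\Psi_0\le\Phi(x)+\theta+\theta\ln\frac{4M}\Delta\le\Phi(x)+\theta\Big(\frac N{24n}-2\Big).
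\end{equation}

\emph{Few candidates are uncertified.} Let $\mu$ be the $w$-mass of the uncertified candidates at Step~\ref{st:check}. Put $\mu=0$ if the stage ends at Step~\ref{st:test} or is not active.

Fix an active stage. For the analysis, continue its inner loop regardless of the independent index $k$. Let $\Psi_l$ and $G^l$ be the values after Step~\ref{st:search} in iteration $l$. Let $\mathcal A_l$ be the event that Step~\ref{st:test} has not ended the stage in iterations $0,\dots,l$. On $\mathcal A_l$, Lemma~\ref{le:block} and $p_i\ge1$ give
\[
\E\big[\min\{\Psi_l-\Psi_{l+1},\theta\}\mid\text{past}\big]\ge\frac1{4n}\sum_i\min\{G_i^l,p_i\theta\}\ge\frac{\min\{G^l,\theta\}}{4n}.
\]
On $\mathcal A_l$ we also have $\Psi_l>\Phi(x)-\theta$, by Lemma~\ref{le:dich}. Sum the truncated decreases over the indices $l<N$ for which $\mathcal A_l$ holds. Bound the last one by $\theta$ and telescope the others. By \eqref{eq:init}, the sum is at most $\Psi_0-\Phi(x)+2\theta\le\theta N/(24n)$. Lemma~\ref{le:dich} now gives
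\[
\E\mu\le\frac1N\sum_{l<N}\E\big[\mathbf 1_{\mathcal A_l}\min\{G^l/\theta,1\}\big]\le\frac16.
\]

\emph{Counting stages.} Since $\sum_{i\in S}\lceil sr_i/\norm r_1\rceil\le2s$, some candidate $H^\star$ has $m_i(H^\star)\ge sr_i/\norm r_1$ for all $i\in S$. If $r=0$, take any candidate. Then
\[
\norm u_{H^\star}^2\le\frac{\norm r_1^2}{nP}+\frac{\norm{r_{>s}}_2^2}P\le\frac{\Nc^2}P\le P\Delta.
\]
Suppose that the round fails, so that all $J$ stages are active. Let $\mu_j$ be the value of $\mu$ in stage $j$. There are three kinds of stage.
\begin{itemize}
\item At most $\Delta/\theta=4P$ stages end at Step~\ref{st:test}.
\item At most $P$ stages certify $H^\star$, by \eqref{eq:fejer}.
\item All other stages double $W_{H^\star}$. The final total weight is $n^{2s}\prod_j(1+\mu_j)$, so there are at most $2s\log_2n+\frac32\sum_j\mu_j$ of them.
\end{itemize}
Hence $J\le J/2+\frac32\sum_j\mu_j$, that is, $\sum_j\mu_j\ge J/3$. As $\E\sum_j\mu_j\le J/6$, this has probability at most $1/2$.\qed

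\subsection{The proof of Corollaries~\ref{co:lip} and~\ref{co:con}}
Write $F_\beta=\psi_\beta+g$. In case (ii), the multiplier gives
\begin{equation}\label{eq:mult}
f(x)+g(x)\ge F^\star-D\norm{Ax-c}\qquad\text{for all }x.
\end{equation}
In both cases, $F_\beta(x^\star)\le F^\star$ and $\inf F_\beta\ge F^\star-\varepsilon/2$. So $\Delta_0$ is a valid input. Normalization multiplies the profile by $\sqrt{L+a^2/\beta}\le\Gamma\sqrt\varepsilon$. With \eqref{eq:budget} and $u=x^\star$, Theorems~\ref{th:ra} and~\ref{th:ag} give $F_\beta(x)\le F^\star+2\varepsilon$.

In case (i), $F(x)\le F_\beta(x)+\varepsilon/2$. In case (ii), put $z=D\norm{Ax-c}/\varepsilon$. By \eqref{eq:mult}, $z^2/2-z\le2$, so $z\le4$. It follows that $-4\varepsilon\le f(x)+g(x)-F^\star\le2\varepsilon$.\qed

\subsection{The proof of Proposition~\ref{pr:g0}}
Let a round start with $\Delta=\psi(x)-\inf\psi>0$ and end at $x^+$. Let $\gamma^j$ be the gradient from step (b) of stage $j$, and put $\delta_j=\sum_ip_i\norm{\gamma_i^j}^2$. A step in block $i$ decreases $\psi$ by at least $\frac12\norm{\nabla_i\psi(x)}^2$. So the expected decrease in stage $j$ is at least $\E\delta_j/4$. Therefore $\sum_j\delta_j\le8\Delta$ with probability at least $1/2$.

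On this event, at least $J/2$ of the indices given by Lemma~\ref{le:weights} have $\delta_j\le32\Delta/J$. Call this set $\Jc'$. Then $\sum_{j\in\Jc'}\norm{\gamma_i^j}^2\le96\Delta/n$ for $i\in S$, and $\sum_j\norm{\gamma^j}^2\le8\Delta$.

By optimality over the subspaces, the vectors $\gamma_i^j$ with fixed $i$ are pairwise orthogonal. Also, $\gamma^j$ is orthogonal to the point where it was computed, so $\psi(x^+)-\psi(u)\le-\ip{\gamma^j,u}$. Averaging over $\Jc'$,
\[
\psi(x^+)-\psi(u)\le\frac2J\sum_ir_i\Big(\sum_{j\in\Jc'}\norm{\gamma_i^j}^2\Big)^{1/2}\le\frac{20\,\Nc\sqrt\Delta}J\le\frac\Delta4+\frac{4\Nc^2}{P^2}.
\]
Hence, while $\Delta\ge4(\psi(u)-\inf\psi)+16\Nc^2/P^2$, each round halves $\Delta$ with conditional probability at least $1/2$. Since $\Delta$ never increases, a binomial tail bound completes the proof.\qed

\section{Analysis of the lower bound}
\subsection{The proof of Theorem~\ref{th:lower}}
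We build two families of systems of linear inequalities. In the first, irrelevant blocks imitate relevant ones for many steps. In the second, relevant blocks can only be found one after another. Hiding directions by random rotations follows \cite{ws}, and hiding the location of the next link of a chain follows \cite{ball}.

Sort $r$ in nonincreasing order. Fix $m\in[n]$ with $\rho:=r_m>0$, and put
\[
M=128P,\qquad w=\rho/\sqrt M,\qquad\delta=w/(4nM),\qquad x^0=0.
\]
Let $O_1,\dots,O_n$ be independent Haar orthogonal $d\times d$ matrices, and let $\mathbf e_t$ be the standard basis vectors. A \emph{node} is a pair $(i,t)\in[n]\times[M]$. Its coordinate is $\xi_{i,t}=\ip{O_i\mathbf e_t,x_i}$. An instance consists of affine functions of $\xi$, called \emph{rows}, and upper bounds on single coordinates, called \emph{caps}. These depend on a random \emph{secret} that is independent of the $O_i$.

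\paragraph{Family I.}
The secret is a uniformly random set $Z\subseteq[n]$ of size $m$. There is one root row, and there are link rows for all $i\in[n]$ and $t<M$:
\[
\frac1{\sqrt{nM}}\Big(mw-\sum_{i=1}^n\xi_{i,1}\Big),\qquad\xi_{i,t}-\xi_{i,t+1}-\delta.
\]
The caps are $\xi_{i,M}\le w$ for $i\in Z$ and $\xi_{i,M}\le\delta/n$ for $i\notin Z$. Let $x_i^\star=w\sum_{t\le M}O_i\mathbf e_t$ for $i\in Z$, and $x_i^\star=0$ otherwise.

\paragraph{Family II (for $m\ge2M$).}
Form $b=\lfloor m/(2M)\rfloor$ disjoint groups of $n'=\lfloor n/b\rfloor\ge2M$ blocks. Independently for each group $\mathcal G$, the secret specifies a uniformly random sequence $i_1,\dots,i_M$ of distinct blocks of $\mathcal G$. The group has a root row, and link rows for $t<M$:
\[
\rho-\sum_{i\in\mathcal G}\xi_{i,1},\qquad\xi_{i_t,t}-\sum_{i\in\mathcal G}\xi_{i,t+1}-\delta.
\]
The caps are $\xi_{i,t}\le\delta/n$ for $t\le M$ and $i\in\mathcal G\setminus\{i_t\}$. Let $x_{i_t}^\star=\rho\,O_{i_t}\mathbf e_t$ in every group, and let all other blocks of $x^\star$ vanish.

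\paragraph{The objective.}
Write the rows as $\sum_iC_ix_i-c^0$, and let $\varrho(x)$ be the positive part of this vector. In the coordinates $\xi$, each $C_i$ has absolute row sums and column sums at most $2$. Hence $\norm{C_i}\le2$. Let $g_i$ be the indicator of the caps of block $i$, and set
\[
f(x)=\frac L8\norm{\varrho(x)}^2,\qquad A_i=\frac a2C_i,\qquad h(z)=D\Big\Vert\Big(z-\frac a2c^0\Big)_+\Big\Vert.
\]
Assumption~\ref{as:main}(i) holds, and on $\dom g$ we have
\begin{equation}\label{eq:Fres}
F(x)=\frac L8\norm{\varrho(x)}^2+\frac{aD}2\norm{\varrho(x)}.
\end{equation}
The point $x^\star$ respects the caps and has $\varrho(x^\star)=0$. So it is a solution, and $F^\star=0$. It has at most $m$ nonzero blocks, each of norm $r_m$, as required. Also $\norm{\varrho(0)}\le\sqrt m\,\rho\le\norm r$.

The maximizer defining $h_\beta(Ax)$ is a multiple of $\varrho(x)$. Therefore $\psi_\beta(x)$ depends only on $\beta$ and $\norm{\varrho(x)}$. Likewise, $\nabla_i\psi_\beta(x)$ is $C_i^\top\varrho(x)$ times a scalar that depends only on these two numbers.

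\paragraph{A simulated oracle.}
The \emph{tail} of a link row is its node with coefficient $+1$. Initially no node is \emph{revealed}. A row is \emph{open} if it is a root row or its tail is revealed. The simulated oracle answers every query using only the open rows and the caps of revealed nodes. A block gradient query for block $i$ then reveals all nodes of block $i$ that occur in rows open before that query. Auxiliary queries reveal nothing. A node is first revealed through the row in which it has a negative coefficient. So rows that are not open contain only unrevealed nodes.

Run the algorithm against this oracle. Let $\mathcal E$ be the event that every submitted point, including the output, has $|\xi_{i,t}|\le\delta/(4n)$ at all nodes unrevealed at the time of submission. On $\mathcal E$, the ignored rows are negative at the points of each query and on their convex hull, and the ignored caps are slack. The proximal map of $g_i$ clips the orthonormal coordinates $\xi_{i,t}$ separately, so it is unaffected too. By induction, the real and simulated runs coincide on $\mathcal E$.

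\paragraph{The event $\mathcal E$ is likely.}
Condition on the secret and on the randomness of the algorithm. The simulation uses $O_i$ in only two ways. It computes $O_i^\top x_i$ for each submitted point, and $O_i\mathbf e_t$ for each node that it reveals. Let $X_i$ be the span of the submitted blocks $x_i$ and the revealed vectors $O_i\mathbf e_t$, and let $Y_i=O_i^\top X_i$. Given the past, the restriction $O_i:Y_i^\perp\to X_i^\perp$ is a uniformly random isometry, by invariance of Haar measure.

When a submitted block leaves $X_i$, let $x^\perp$ be its normalized component in $X_i^\perp$, and record $v=O_i^\top x^\perp$. Given the past, $v$ is uniform on the unit sphere of $Y_i^\perp$, a space of dimension at least $d-Q-M$. Let $\Pi$ be the projection onto the first $M$ coordinates. Then $\E\norm{\Pi v}^2\le M/(d-Q-M)$. With probability at least $3/4$, the sum of $\norm{\Pi v}^2$ over all recorded vectors of all blocks is therefore at most
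\[
\chi^2:=\frac{4nQM}{d-Q-M}.
\]
Assume this event, with $\chi<1$. The recorded vectors $v_j$ of one block are orthonormal. A submitted block satisfies $O_i^\top x_i=v_0+\sum_{j\ge1}\alpha_jv_j$, where $v_0$ is supported on the revealed coordinates. Applying $\mathrm{Id}-\Pi$ gives $(1-\chi)\norm\alpha\le Q$. So every unrevealed coordinate has magnitude at most $\chi Q/(1-\chi)$. For $d$ large enough, this is at most $\delta/(4n)$. Thus $\Pr(\mathcal E)\ge3/4$.

In the simulated run, the algorithm learns about the secret only the cap of each revealed node and whether that node is a tail. In the next two steps, we condition on the $O_i$ and on the randomness of the algorithm. We may assume that the output $x$ lies in $\dom g$, since otherwise $F(x)=+\infty$.

\paragraph{Progress in Family I.}
Revealing $(i,M)$ takes $M$ block gradients of block $i$. So the algorithm tests at most $nP/M=n/128$ blocks for membership in $Z$. By exchangeability, it finds at most $m/128$ members in expectation. With probability at least $3/4$, it finds at most $m/2$.

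On $\mathcal E$, the output has $\xi_{i,M}\le w$ for the members found, and $\xi_{i,M}\le\delta$ for all other blocks. Add all link rows to $\sqrt{nM}$ times the root row. By Cauchy--Schwarz,
\[
\sqrt{2nM}\,\norm{\varrho(x)}\ge mw-\sum_i\xi_{i,M}-n(M-1)\delta\ge\frac{mw}2-nM\delta\ge\frac{mw}4.
\]
Hence, in the real run, with probability at least $1/2$,
\begin{equation}\label{eq:famI}
\norm{\varrho(x)}\ge\frac{m\,r_m}{6\sqrt n\,M}.
\end{equation}

\paragraph{Progress in Family II.}
Say that a group is in phase $t$ if $(i_t,t)$ is the first unrevealed node of its secret sequence. Each block gradient in the group during this phase is a guess of $i_t$. Given the past, $i_t$ is uniform over the blocks of the group other than $i_1,\dots,i_{t-1}$ and the wrong guesses of this phase.

While there have been fewer than $n'/4$ wrong guesses in the phase, a guess succeeds with probability at most $4/n'$. Over all groups, at most $4nP/n'$ phases contain $n'/4$ or more wrong guesses. The expected number of successes is therefore at most $8nP/n'\le16Pb$. Revealing $(i_M,M)$ in a group takes $M=128P$ successes. So with probability at least $3/4$, this node remains unrevealed in at least $b/2$ groups.

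On $\mathcal E$, add the $M$ rows of such a group at the output. The sum is
\[
\rho-\xi_{i_M,M}-\sum_{t=1}^M\ \sum_{i\in\mathcal G\setminus\{i_t\}}\xi_{i,t}-(M-1)\delta\ \ge\ \rho-2M\delta\ \ge\ \frac\rho2.
\]
The group thus contributes at least $\rho^2/(4M)$ to $\norm{\varrho(x)}^2$. Since $b\ge m/(4M)$, the real run satisfies, with probability at least $1/2$,
\begin{equation}\label{eq:famII}
\norm{\varrho(x)}\ge\frac{\sqrt m\,r_m}{6M}.
\end{equation}

\paragraph{Choosing the family.}
By comparison with the harmonic series,
\[
\norm r_1\le(1+\ln n)\max_m m\,r_m,\qquad\norm{r_{>2M}}_2^2\le(1+\ln n)\max_{m>2M}m\,r_m^2,
\]
where an empty maximum is $0$. Choose the family and the index $m$ that give the largest of the bounds \eqref{eq:famI} and \eqref{eq:famII}. This bound is at least $\Nc_{2M}(r)/(12(1+\ln n)M)=\omega$. Equation \eqref{eq:Fres} completes the proof.\qed

\subsection{The proof of Corollary~\ref{co:tight}}
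The upper bound is Corollary~\ref{co:lip} for Algorithm~\ref{alg:ag}, with accuracy $\varepsilon/4$ and the best $s$. Suppose that $nP$ block gradients suffice. The case $r=0$ is trivial. Otherwise, Theorem~\ref{th:lower} gives $L\omega^2/8+aD\omega/2\le\varepsilon$, so $\Gamma\omega\le\sqrt8+2<5$. Therefore
\[
P^\star\le256P+\Gamma\Nc_{256P}(r)\le256P+7680(1+\ln n)P\le8000(1+\ln n)P.\qquad\square
\]

\end{document}
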